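\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{xspace}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calH}{\mathcal H}
\newcommand{\calA}{\mathcal A}
\newcommand{\calX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\mathbf r}
\newcommand{\Preview}{\mathsf{Preview}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Alg}{\ensuremath{\mathsf{PenalizedAveraging}}\xspace}

\title{Online Classification with a Preview, One Bit at a Time}
\author{Claude}
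\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Livni and Singla showed that a random preview makes every VC class learnable online. If a uniformly random $p$-fraction of an adversarial sequence of length $T$ is shown in advance, the optimal regret for VC dimension $d$ is $\Theta(\min\{T,\,d/p+\sqrt{dT}\})$. Their upper bound chains second-order experts algorithms over the increments between dyadic scales.

\smallskip

We give a simpler proof of this theorem. We treat the comparator's labels on the preview as advice, and remove the advice one bit at a time by averaging two forecasters. A quadratic penalty makes the loss exp-concave, so each removal is analyzed by Jensen's inequality. The proof needs no second-order regret bound, no Sauer--Shelah lemma and no decomposition into increments. It gives an explicit learner with regret at most $d/p+40\sqrt{dT}$.
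\end{abstract}

{\small\tableofcontents}

\newpage

\section{Introduction}\label{sec:intro}

Which binary classes can be learned depends on how the examples arrive. For i.i.d.\ examples the deciding parameter is the \emph{VC dimension} \cite{VC71}. For adversarial examples it is the \emph{Littlestone dimension} \cite{Lit88,BPS09}, which can be far larger. Thresholds on $[0,1]$ show the gap. Their VC dimension is one, yet an adversary who runs a binary search for a random threshold turns every label into a fresh coin flip.

\paragraph{The Preview Model.}
Livni and Singla \cite{LS26} asked how much of this gap survives a little foresight. In their model the adversary commits to $T$ labeled examples, and a uniformly random set $\Preview$ of $pT$ of them is shown to the learner. The others, indexed by $\Real$, must then be classified online in the adversary's order. The learner's number of mistakes, $L_{\Real}(\calA)$, is compared with the number $L_{\Real}(h^\star)$ made on the same rounds by a hypothesis $h^\star$ that is optimal for the whole sequence.

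\subsection{Our Results}

We give a new proof of the main theorem of \cite{LS26}, with explicit constants.

\begin{theorem}[Sharp binary bound; {\cite[Theorem 1.1]{LS26}}]\label{thm:main}
Let $d\ge1$ and $0<p\le 1/10$.
\begin{enumerate}[label=(\alph*)]
\item Every class $\calH\subseteq\{0,1\}^{\calX}$ of VC dimension at most $d$ has a randomized learner $\calA$ that satisfies, on every labeled sequence,
\[
\E\big[L_{\Real}(\calA)-L_{\Real}(h^\star)\big]~\le~\min\Big\{T,\ \frac dp+40\sqrt{dT}\Big\}.
\]
\item For some class of VC dimension at most $d$, every randomized learner $\calA$ satisfies, on some labeled sequence,
\[
\E\big[L_{\Real}(\calA)-L_{\Real}(h^\star)\big]~\ge~\frac1{32}\min\Big\{T,\ \frac dp+\sqrt{dT}\Big\}.
\]
\end{enumerate}
\end{theorem}

Our contribution is the proof of (a), which is where the difficulty lies. Like the learner of \cite{LS26}, ours ignores the labels of the preview. For (b) we use the two constructions of \cite{LS26}, slightly shortened. The separate multiclass theorem of that paper is not treated here.

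\subsection{Our Techniques}

\paragraph{The earlier proof.}
Suppose we were told how $h^\star$ labels the $m=pT$ previewed instances. The one-inclusion rule \cite{HLW94} would then disagree with $h^\star$ on at most $d/p$ rounds in expectation. The task is to do without this advice at a cost of $O(\sqrt{dT})$. Making each possible advice string an expert loses a logarithmic factor.

To avoid that loss, Livni and Singla train predictors on nested subsamples of dyadic sizes and count them with the Sauer--Shelah lemma. They write the finest predictor as a sum of signed increments and learn each increment with the second-order algorithm $\mathsf{PROD}$ \cite{CMS07}. The learned increments are added and clipped, and a subgradient inequality distributes the regret among the scales. We keep their use of the one-inclusion rule on nested random samples, and replace the other steps by two observations.

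\paragraph{Late bits of advice are predictable.}
Read the preview in random order. Given the first $j-1$ bits of advice, the one-inclusion rule guesses the next one with error probability at most $\eps_j=\min\{1,d/j\}$. A prior that favors this guess encodes bit $j$ with at most $\eps_j\ln(e/\eps_j)$ nats on average. Nothing has to be counted.

\paragraph{Curvature makes a bit cheap to remove.}
To remove a bit, run one forecaster for each of its two values and take their weighted average. If the loss is $\eta$-exp-concave, this costs $1/\eta$ per nat, regardless of the number of rounds. The absolute loss has no curvature, so we add some: a forecaster is penalized quadratically for moving away from the classifiers trained on the prefixes of its advice. Longer advice has more prefixes, hence more curvature, and bit $j$ can be removed with $\eta_j\approx\sqrt{j/T}$. The penalties are affordable because the classifiers trained on correct advice are all close to $h^\star$. In total, bit $j$ costs $O\big(\sqrt{T/j}\cdot\eps_j\ln(e/\eps_j)\big)$, and these costs sum to $O(\sqrt{dT})$.

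\subsection{Discussion}

The argument still involves many scales, and the sum over $j$ plays the part of an entropy integral. What changes is how the scales interact. Each one only adds a nonnegative term to the loss, so the entire online analysis is the single inequality \eqref{eq:step}, applied once per bit. All forecasts are averages and stay in $[0,1]$. As in \cite{LS26}, the learner is not claimed to be computationally efficient.

\subsection{Further Related Work}

Online algorithms that receive a random sample of an adversarial input were studied by Kaplan, Naori and Raz \cite{KNR20}. For classification, we know of no proof of Theorem~\ref{thm:main} other than that of \cite{LS26}.

Chaining was built into online algorithms in \cite{CL99,GG15,CGGG17}. Of these, \cite{CGGG17} is closest in form to our learner, since it runs exponential weights at every node of a tree of coverings. There, sibling experts are uniformly close. Here they can be far apart, and only the comparator's path is controlled, on average. Recursive mixing on a binary tree is also familiar from context-tree weighting \cite{WST95}. For Littlestone classes, the analogous logarithm is removed by chaining within a minimax analysis \cite{ABDMNY21,AB26}.

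Both of our observations have precedents. The link between predicting a label and the information it carries appears in \cite{HKS94}. Encoding a hypothesis through its one-inclusion mistakes in random order appears in \cite{WHGS23}, and \cite{WS26} splits mass unevenly on the tree of labelings. Quadratic terms are added to create curvature in \cite{BHR07} and in the surrogate losses of \cite{vEK16}. What we add is the use of penalties that accumulate along the advice string as a substitute for chaining increments.

\section{Model and Preliminaries}\label{sec:model}

Fix a class $\calH\subseteq\{0,1\}^{\calX}$ of VC dimension at most $d$ and a sequence $(x_t,y_t)_{t\in[T]}$ in $\calX\times\{0,1\}$. For $I\subseteq[T]$, let $L_I(h)$ be the number of $t\in I$ with $h(x_t)\neq y_t$. The comparator $h^\star$ minimizes $L_{[T]}$ over $\calH$, with ties broken independently of the preview.

As in \cite{LS26}, $m=pT$ is an integer. The set $\Preview$ is a uniformly random $m$-subset of $[T]$, and $\Real=[T]\setminus\Preview$. The learner first receives $(t,x_t,y_t)$ for all $t\in\Preview$. Then, for $t\in\Real$ in increasing order, it sees $x_t$, makes a prediction, and sees $y_t$. A \emph{forecast} $r\in[0,1]$ means predicting $1$ with probability $r$, which errs with probability $|r-y_t|$.

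We use two classical facts, and include their proofs to keep the paper self-contained.

\subsection{Weighted averaging of two experts}

Two experts issue forecasts $r^0_t,r^1_t\in[0,1]$ and start with weights $w^0,w^1>0$. The \emph{weighted average with rate $\eta>0$} forecasts
\[
r_t=\frac{w^0r^0_t+w^1r^1_t}{w^0+w^1}.
\]
It then sees a loss function $\ell_t:[0,1]\to\mathbb R$ and multiplies each $w^c$ by $e^{-\eta\ell_t(r^c_t)}$.

\begin{lemma}[\cite{KW99}]\label{lem:avg}
Suppose every $e^{-\eta\ell_t}$ is concave. If expert $c$ starts with a fraction $\pi$ of the total weight, then
\[
\sum_t\ell_t(r_t)~\le~\sum_t\ell_t(r^c_t)+\frac1\eta\ln\frac1\pi .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, round $t$ multiplies the total weight by at most $e^{-\eta\ell_t(r_t)}$. The final total is at least the final weight of expert $c$, so $\pi\, e^{-\eta\sum_t\ell_t(r^c_t)}\le e^{-\eta\sum_t\ell_t(r_t)}$.
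\end{proof}

\subsection{One-inclusion graphs}

\begin{lemma}[\cite{HLW94}]\label{lem:oig}
There is a rule $Q$, mapping finite sets of labeled examples to classifiers $\calX\to\{0,1\}$, with the following property. For all $u_1,\dots,u_n\in\calX$ and $h\in\calH$, there are at most $d$ indices $k$ such that $Q(\{(u_i,h(u_i)):i\ne k\})$ disagrees with $h$ at $u_k$.
\end{lemma}

\begin{proof}
For finite $U\subseteq\calX$, join two patterns in $\{0,1\}^U$ by an edge if they differ at exactly one point. We claim that a set $V$ of patterns of VC dimension at most $d$ spans $e(V)\le d|V|$ edges. Induct on $|U|$, the cases $U=\emptyset$ and $d=0$ being trivial. Delete a point of $U$. Let $V'$ be the projection of $V$, and let $V''\subseteq V'$ consist of the patterns with two preimages. Then $|V|=|V'|+|V''|$, and $V''$ is empty or has VC dimension at most $d-1$. Exactly $|V''|$ edges run along the deleted point. The others project to edges of $V'$, and an edge is hit twice only if it lies in $V''$. Hence
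\[
e(V)~\le~|V''|+e(V')+e(V'')~\le~|V''|+d|V'|+(d-1)|V''|~=~d|V|.
\]

The claim applies to every subset of $\calH|_U$. By Hall's theorem, each edge of $\calH|_U$ can therefore be charged to one of its endpoints so that no pattern is charged more than $d$ times. Fix such a charging for every $U$.

To classify $x$ from a sample, let $U$ consist of $x$ and the sample points, and consider the patterns of $\calH|_U$ that agree with the sample. If there is none, output $0$. If there is one, follow it. If there are two, they form an edge along $x$; follow the endpoint that is not charged for it. In the setting of the lemma, $U=\{u_1,\dots,u_n\}$ for every $k$. An error at $k$ means that $u_k$ is not repeated and that the edge along $u_k$ at $h|_U$ is charged to $h|_U$. This happens for at most $d$ indices.
\end{proof}

List $\Preview$ in a uniformly random order $i_1,\dots,i_m$. For a fixed $h\in\calH$ and $1\le j\le m+1$, define
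\begin{equation}\label{eq:gj}
g_j=Q\big(\{(x_{i_k},h(x_{i_k})):k<j\}\big),
\qquad
\eps_j=\min\{1,d/j\}.
\end{equation}
Let $D_j$ be the number of $t\in\Real$ with $g_j(x_t)\ne h(x_t)$. For $j\le m$, let $M_j=\one\{g_j(x_{i_j})\ne h(x_{i_j})\}$.

\begin{corollary}\label{cor:oig}
We have $\E M_j\le\eps_j$ for $j\le m$, and $\E D_j\le T\eps_j$ for $j\le m+1$.
\end{corollary}

\begin{proof}
Let $\tau$ be uniform in $\Real$. Each of $(i_1,\dots,i_{j-1},i_j)$ and $(i_1,\dots,i_{j-1},\tau)$ is a uniformly random tuple of $j$ distinct indices. Given the set of its entries, the last entry is uniform in that set. By Lemma~\ref{lem:oig}, $g_j$ disagrees with $h$ there with probability at most $\eps_j$. Finally, $|\Real|\le T$.
\end{proof}

\section{Binary Classification}\label{sec:binary}

Section~\ref{sec:alg} defines the learner and bounds its regret by a sum over the bits of advice. Section~\ref{sec:upper} evaluates the sum, and Section~\ref{sec:lower} proves the lower bound.

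\subsection{The \texorpdfstring{\Alg}{PenalizedAveraging} Algorithm}\label{sec:alg}

Arrange the binary strings of length at most $m$ in a tree, where $b$ has children $b0$ and $b1$. A string of length $j-1$ is a node at \emph{level} $j$, so the root $\emptyset$ is at level $1$ and the leaves are at level $m+1$. A node $b$ at level $j$ is a guess for the first $j-1$ bits of advice, and has the classifier
\[
g^b=Q\big(\{(x_{i_k},b_k):k<j\}\big).
\]
Let $\eta_j=\frac14\sqrt{j/T}$ for $j\geq 0$. A node $b$ at level $j\le m$ scores forecasts $r\in[0,1]$ on round $t$ by
\begin{equation}\label{eq:loss}
\ell^b_t(r)~=~|r-y_t|+2\sum_{k=1}^{j}(\eta_k-\eta_{k-1})\big(r-g^{b_{<k}}(x_t)\big)^2,
\end{equation}
where $b_{<k}$ consists of the first $k-1$ bits of $b$. Thus each node adds one penalty to the loss of its parent.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Penalized averaging idea.}
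A leaf follows its own classifier. Every other node takes the weighted average of its two children under the loss \eqref{eq:loss}, initially favoring the child that its own classifier predicts. The learner follows the root.
\end{minipage}}
\end{center}

\begin{algorithm}[ht]
\caption{\Alg}\label{alg:main}
\begin{algorithmic}[1]
\State List $\Preview$ in a uniformly random order $i_1,\dots,i_m$.
\State For each node $b$ at level $j\le m$ and $c\in\{0,1\}$, set $w^{bc}\gets1$ if $c=g^b(x_{i_j})$, and $w^{bc}\gets\eps_j$ otherwise.
\For{each $t\in\Real$ in increasing order}
  \State For each leaf $b$, set $r^b_t\gets g^b(x_t)$.
  \State For each other node $b$, from the bottom up, set $r^b_t\gets(w^{b0}r^{b0}_t+w^{b1}r^{b1}_t)/(w^{b0}+w^{b1})$.
  \State Predict $1$ with probability $r^{\emptyset}_t$, and observe $y_t$.
  \State For each node $b$ at level $j\le m$ and $c\in\{0,1\}$, multiply $w^{bc}$ by $\exp(-\eta_j\,\ell^b_t(r^{bc}_t))$.
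\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:regret}
For every labeled sequence and every $h\in\calH$ chosen independently of the preview, the learner $\calA$ of Algorithm~\ref{alg:main} satisfies
\[
\E\big[L_{\Real}(\calA)-L_{\Real}(h)\big]~\le~T\eps_{m+1}+5\sqrt T\,\sum_{j=1}^m\frac{\eps_j\ln(e/\eps_j)}{\sqrt j}.
\]
\end{lemma}

\begin{proof}
\emph{Curvature.} Let $\ell=\ell^b_t$ for a node $b$ at level $j\le m$. On $[0,1]$ the term $|r-y_t|$ is affine with slope $\pm1$, and the penalty coefficients sum to $2\eta_j$. Hence $\ell''=4\eta_j$ and $|\ell'|\le1+4\eta_j\le2$, so
\[
(e^{-\eta_j\ell})''=\eta_j\big(\eta_j(\ell')^2-\ell''\big)e^{-\eta_j\ell}\le0 .
\]
Lemma~\ref{lem:avg} therefore applies at $b$ with rate $\eta_j$.

\smallskip
\emph{Removing one bit.} Fix the ordered preview, and follow the path from the root to the leaf $(h(x_{i_1}),\dots,h(x_{i_m}))$. Its node at level $j$ has the classifier $g_j$ of \eqref{eq:gj}. Let $\br_j$ be the sequence of forecasts of that node. For $0\le j\le m$ and any forecasts $\br=(r_t)_{t\in\Real}$, put
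\[
F_j(\br)=\sum_{t\in\Real}\Big(|r_t-y_t|+2\sum_{k=1}^j(\eta_k-\eta_{k-1})\big(r_t-g_k(x_t)\big)^2\Big).
\]
So $F_0$ is the true loss, and for $j\ge1$, $F_j$ is the total loss used by the path's node at level $j$. The child of that node on the path starts with a fraction $\eps_j^{M_j}/(1+\eps_j)$ of the weight. Since $F_{j-1}\le F_j$ and $\ln(1+\eps_j)\le\eps_j$, Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:step}
F_{j-1}(\br_j)~\le~F_j(\br_j)~\le~F_j(\br_{j+1})+\frac{\eps_j+M_j\ln(1/\eps_j)}{\eta_j}.
\end{equation}
Sum this over $j=1,\dots,m$ and take expectations. The learner follows $\br_1$, and $\E M_j\le\eps_j$ by Corollary~\ref{cor:oig}, so
\begin{equation}\label{eq:root}
\E L_{\Real}(\calA)~=~\E F_0(\br_1)~\le~\E F_m(\br_{m+1})+4\sqrt T\,\sum_{j=1}^m\frac{\eps_j\ln(e/\eps_j)}{\sqrt j}.
\end{equation}

\smallskip
\emph{Paying the penalties.} The leaf forecasts $g_{m+1}(x_t)$. This classifier differs from $h$ on $D_{m+1}$ rounds, and from $g_j$ on at most $D_j+D_{m+1}$ rounds. Also $2(\eta_j-\eta_{j-1})\le1/(2\sqrt{jT})$. Hence
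\[
F_m(\br_{m+1})~\le~L_{\Real}(h)+D_{m+1}+\sum_{j=1}^m\frac{D_j+D_{m+1}}{2\sqrt{jT}}.
\]
By Corollary~\ref{cor:oig} and $\eps_{m+1}\le\eps_j$, the right side has expectation at most
\[
\E L_{\Real}(h)+T\eps_{m+1}+\sqrt T\,\sum_{j=1}^m\frac{\eps_j}{\sqrt j}.
\]
Substituting this into \eqref{eq:root} and using $\ln(e/\eps_j)\ge1$ proves the lemma.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{sec:upper}

Apply Lemma~\ref{lem:regret} with $h=h^\star$. The first term is $T\eps_{m+1}\le dT/m=d/p$. Since $\eps\ln(e/\eps)$ increases on $(0,1]$, the summand decreases as a function of real $j>0$. Comparing the sum with an integral and substituting $j=ds$ gives
\[
\sum_{j=1}^m\frac{\eps_j\ln(e/\eps_j)}{\sqrt j}
~\le~\sqrt d\,\Big(\int_0^1\frac{\mathrm ds}{\sqrt s}+\int_1^\infty\frac{1+\ln s}{s^{3/2}}\,\mathrm ds\Big)
~=~\sqrt d\,(2+6).
\]
The regret is thus at most $d/p+40\sqrt{dT}$. It is also trivially at most $T$, which proves part (a). \qed

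\begin{remark}[Size of the tree]
The proof looks only at paths that some $h\in\calH$ realizes. All other nodes may be deleted, with a node that keeps a single child copying that child's forecasts; \eqref{eq:step} then holds at that node with no extra cost. The leaves that remain are the labelings of the preview by $\calH$, which the algorithm of \cite{LS26} also enumerates.
\end{remark}

\subsection{Binary lower bound in Theorem~\ref{thm:main}}\label{sec:lower}

We may assume $d\le T$, since replacing a larger $d$ by $T$ does not change the claimed bound. On $[d]\times[0,1]$, take the hypotheses $h_\theta(i,x)=\one\{x\le\theta_i\}$ with $\theta\in[0,1]^d$. No two points with the same first coordinate are shattered, so the VC dimension is at most $d$.

We describe two random sequences, each drawn independently of the preview. Both consist of $d$ blocks of $n$ rounds whose labels are independent fair bits. Any remaining rounds hold the instance $(1,0)$ with label $1$, on which no hypothesis errs. A lower bound on the average regret under either distribution holds for some fixed sequence.

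\paragraph{The $\sqrt{dT}$ term.}
Let $n=\lfloor T/d\rfloor\ge T/(2d)$, and let block $i$ repeat the instance $(i,1/2)$. Each label is independent of what the learner has seen before predicting it, so the learner's expected loss is at least $(1-p)dn/2$. The comparator predicts a majority label in each block. Its expected loss on $\Real$ is therefore $(1-p)d(n-\E|Z|)/2$, where $Z$ is a sum of $n$ independent uniform signs. By H\"older's inequality, $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge\sqrt{n/3}$. The regret is at least
\[
\frac{1-p}{2}\,d\sqrt{n/3}~\ge~\frac16\sqrt{dT}.
\]

\paragraph{The $d/p$ term.}
Let $n=\lfloor\min\{T/d,\,1/(2p)\}\rfloor\ge1$. If block $i$ has labels $\sigma_1,\dots,\sigma_n$, let its $k$th instance be $\big(i,\ \sum_{l<k}\sigma_l2^{-l}+2^{-k}\big)$. The threshold $\theta_i=\sum_{l\le n}\sigma_l2^{-l}$ fits the whole block, so $h^\star$ makes no mistakes. A given block avoids the preview with probability at least $1-np\ge1/2$. Conditioned on this event, each of its labels is a fair bit independent of what the learner has seen before predicting it. The regret is at least
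\[
\frac{dn}{4}~\ge~\frac1{16}\min\Big\{T,\frac dp\Big\}.
\]

The larger of the two bounds is at least their average, which is at least $\frac1{32}\min\{T,\,d/p+\sqrt{dT}\}$. This proves part (b). \qed

\begin{thebibliography}{WHGS23}

\bibitem[AB26]{AB26}
Sajad Ashkezari and Shai Ben-David.
Optimal multiclass online regret with arbitrary label spaces.
arXiv:2610.32339, 2026.

\bibitem[ABD$^+$21]{ABDMNY21}
Noga Alon, Omri Ben-Eliezer, Yuval Dagan, Shay Moran, Moni Naor, and Eylon Yogev.
Adversarial laws of large numbers and optimal regret in online classification.
In \emph{STOC}, 2021.

\bibitem[BHR07]{BHR07}
Peter Bartlett, Elad Hazan, and Alexander Rakhlin.
Adaptive online gradient descent.
In \emph{NIPS}, 2007.

\bibitem[BPS09]{BPS09}
Shai Ben-David, D\'avid P\'al, and Shai Shalev-Shwartz.
Agnostic online learning.
In \emph{COLT}, 2009.

\bibitem[CGGG17]{CGGG17}
Nicol\`o Cesa-Bianchi, Pierre Gaillard, Claudio Gentile, and S\'ebastien Gerchinovitz.
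Algorithmic chaining and the role of partial feedback in online nonparametric learning.
In \emph{COLT}, 2017.

\bibitem[CL99]{CL99}
Nicol\`o Cesa-Bianchi and G\'abor Lugosi.
On prediction of individual sequences.
\emph{Annals of Statistics}, 27(6), 1999.

\bibitem[CMS07]{CMS07}
Nicol\`o Cesa-Bianchi, Yishay Mansour, and Gilles Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66, 2007.

\bibitem[GG15]{GG15}
Pierre Gaillard and S\'ebastien Gerchinovitz.
A chaining algorithm for online nonparametric regression.
In \emph{COLT}, 2015.

\bibitem[HKS94]{HKS94}
David Haussler, Michael Kearns, and Robert Schapire.
Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension.
\emph{Machine Learning}, 14, 1994.

\bibitem[HLW94]{HLW94}
David Haussler, Nick Littlestone, and Manfred Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
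\emph{Information and Computation}, 115(2), 1994.

\bibitem[KNR20]{KNR20}
Haim Kaplan, David Naori, and Danny Raz.
Competitive analysis with a sample and the secretary problem.
In \emph{SODA}, 2020.

\bibitem[KW99]{KW99}
Jyrki Kivinen and Manfred Warmuth.
Averaging expert predictions.
In \emph{EuroCOLT}, 1999.

\bibitem[Lit88]{Lit88}
Nick Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.
\emph{Machine Learning}, 2, 1988.

\bibitem[LS26]{LS26}
Roi Livni and Sahil Singla.
Adversarial online classification with a preview.
arXiv:2608.29503, 2026.

\bibitem[VC71]{VC71}
Vladimir Vapnik and Alexey Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and its Applications}, 16(2), 1971.

\bibitem[vEK16]{vEK16}
Tim van Erven and Wouter Koolen.
MetaGrad: Multiple learning rates in online learning.
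In \emph{NIPS}, 2016.

\bibitem[WHGS23]{WHGS23}
Changlong Wu, Mohsen Heidari, Ananth Grama, and Wojciech Szpankowski.
Expected worst case regret via stochastic sequential covering.
\emph{Transactions on Machine Learning Research}, 2023.

\bibitem[WS26]{WS26}
Changlong Wu and Wojciech Szpankowski.
Tight stochastic sequential covers for general VC classes with unknown i.i.d.\ features.
arXiv:2611.00788, 2026.

\bibitem[WST95]{WST95}
Frans Willems, Yuri Shtarkov, and Tjalling Tjalkens.
The context-tree weighting method: Basic properties.
\emph{IEEE Transactions on Information Theory}, 41(3), 1995.

\end{thebibliography}

\end{document}
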